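# Universal AI by Conditioning on Success: Sublinear Regret in Recoverable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence predictor can be turned into an agent by sampling its next action conditional on future success. In stochastic environments this rule is known to confuse luck with skill, and the usual remedies are repeated retraining or explicit planning. We prove that, with a suitable Bayesian self-model, neither is needed in environments where mistakes are recoverable. Our agent, Cond-AIXI, imagines a future, accepts it with a probability that increases with its reward, and plays the first action of the accepted future. It performs no maximization, has no separate exploration rule, and need not belong to its own policy class. With a Solomonoff self-model that is reset between growing epochs, and with any positive prior over computable environments, it has sublinear regret almost surely in every computable environment whose $n$-step recovery cost is $O(n/\ln^3 n)$. An action at time $t$ takes $O(t^{5/8})$ predictor calls in expectation. For bounded recovery cost and a known lifetime $T$, the expected regret is $\tilde O(T^{7/8})$ over finite classes and $O(\sqrt T)$ in a known computable environment. Replacing sampling by the greedy choice used in Self-AIXI can make the regret linear.

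## 1 Introduction

A Reinforcement Learning (RL) agent can obtain its actions by searching through a model of the world, or by consulting a model of its own behavior. AIXI [1] is the universal agent of the first kind. Catt et al. [2] proposed Self-AIXI as a universal agent of the second kind. It keeps a Bayesian mixture $\xi$ over environments and a Bayesian mixture $\zeta$ over its own policy, and it chooses the action with the highest predicted return.

Their convergence theorem needs two assumptions. The agent must belong to its own policy class, and it must satisfy a conjectured off-policy inequality. Reflective oracles provide the first [3]. Kim and Lee [4] replace the second by a constant rate of random exploration, which gives $\varepsilon$-optimality. The underlying question in [2] is broader: how little must be added to a predictor to obtain a good agent?

A minimal answer is to add only conditioning, that is, to sample what the predictor expects the agent to do given that things turn out well. This idea underlies control as inference [5], Upside-Down RL [6] and the Decision Transformer [7]. It faces three standard objections.

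1. Conditioning also selects lucky observations, which the agent cannot reproduce [8–10].
2. The agent evaluates actions as though its future self will follow the unconditioned model [11].
3. The rule does not explore in a principled way [12].

This paper shows that a single conditioning nevertheless attains the optimal long-run reward in unknown, stochastic, history-dependent environments, provided that mistakes are recoverable. The self-model needs one property: it must allow that the agent starts following a good policy at a random time. Solomonoff's prior has this property automatically in computable environments. Our contributions are:

- We define Cond-AIXI, which can be run by rejection sampling from $\xi$ and $\zeta$.
- We prove that it has sublinear regret almost surely in recoverable environments. The environment class may be any countable class, the prior may be any positive prior, and only the true environment has to be recoverable.
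- We prove polynomial finite-time bounds when the recovery cost is bounded and the class is finite.
- We give counterexamples to the finite-time guarantee when the condition on the self-model, the use of sampling, or recoverability is dropped.

The proof rests on a square-root inequality. If the self-model gives weight $s$ to a policy that succeeds reliably, the conditioned agent succeeds with probability of order at least $\sqrt s$, however much the rest of the self-model relies on luck. Informally, an epoch has room for about $\lambda$ failed attempts, and at each attempt a fresh start with a good policy has weight about $1/\lambda$. The conditioned agent therefore needs only about $\sqrt\lambda$ attempts, which is a vanishing fraction of the epoch.

## 2 Background

### 2.1 General Reinforcement Learning

Actions $a$ and percepts $o$ come from finite sets, and each percept carries a rational reward in $[0,1]$. A policy $\pi(a|h)$ and an environment $\nu(o|ha)$ are probability distributions that may depend on the whole history $h$. For a continuation $x$ of $h$, let $\pi(x|h)$ be the product of the action probabilities along $x$, and let $\nu(x|h)$ be the product of the percept probabilities. The interaction has law $\nu^\pi(x|h)=\pi(x|h)\nu(x|h)$ and expectation $\mathbb E_\nu^\pi$. A history is *possible* for $\nu$ if $\nu(h)>0$.

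Time is divided into epochs of lengths $H_1,H_2,\dots$. The environment is never reset. We write $h^i$ for the history at the start of epoch $i$, and $R_i$ for the total reward of that epoch. When the epoch is fixed we drop the index, and continuations $x$ run to its end.

**Definition 1** (Values and regret). *$V_\nu^\pi(h)$ is the expected reward from $h$ to the end of the epoch, and $V_\nu^*:=\max_\pi V_\nu^\pi$. The attainable return is*

$$J_\nu(h):=(\text{reward already collected in the epoch})+V_\nu^*(h).$$

*The regret in the true environment $\mu$ is*

$$\mathrm{Reg}(T):=\max_\pi\mathbb E_\mu^\pi\Big[\sum_{t\le T}r_t\Big]-\sum_{t\le T}r_t.$$

Under every policy, $J_\nu$ is a supermartingale in $\nu$, and it equals $R$ at the end of the epoch.

Sublinear regret is impossible in general when environments contain irreversible traps. We use a quantitative recoverability condition, related to those in [13, 14].

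**Definition 2** (Recovery cost). *The recovery cost of $(\nu,\pi)$ in epoch $i$ is*

$$\sigma_i:=\max\big(V_\nu^*(h')-V_\nu^\pi(h)\big),$$

*where $h,h'$ range over all pairs of possible histories of equal length that end in epoch $i$, including its starting time. The recovery cost of $\nu$ alone is obtained by taking $V_\nu^\pi=V^*_\nu$.*

The cost of $\nu$ is at most the cost of $(\nu,\pi)$. It is $0$ for stochastic bandits and for the prediction of deterministic sequences. It is at most the diameter for a communicating finite MDP, and at most $m$ for a partially observable task that restarts every $m$ steps.

No policy expects more than $J_\mu(h^i)+\sigma_i$ in epoch $i$, wherever it starts. Hence, for $T$ in epoch $n$,

$$\mathrm{Reg}(T)\le H_n+\sum_{i\le n}\big(\sigma_i+J_\mu(h^i)-R_i\big).\tag{1}$$

The term $H_n$ can be omitted if $T$ ends the epoch.

### 2.2 Universal Artificial Intelligence

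Let $\mathcal M$ be a countable class of environments containing $\mu$, with a positive prior $w$. The mixture $\xi$ satisfies $\xi(x|h)=\sum_\nu w(\nu|h)\nu(x|h)$, where $w(\nu|h)=w(\nu)\nu(h)/\xi(h)$. We call an environment *computable* if a program that always halts outputs its conditional probabilities as rationals.

For a fixed policy $\pi$, let $D(h)$ be the total variation distance between $\mu^\pi(\cdot|h)$ and $\xi^\pi(\cdot|h)$ over the rest of the epoch. The next lemma is a standard consequence of Bayesian dominance [1].

**Lemma 3** (On-policy learning). *Under $\mu^\pi$, for every policy $\pi$:*

*(a) $\inf_t w(\mu|h_{<t})>0$ almost surely.*

*(b) For any numbers $\eta_i>0$,*

$$\sum_i\eta_i^2\,\Pr\big[D(h)>\eta_i\text{ at some history visited in epoch }i\big]\le\tfrac12\ln\frac1{w(\mu)}.$$

*Proof.* Part (a) holds because $1/w(\mu|h_{<t})$ is a nonnegative supermartingale.

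For (b), let $\mathrm{KL}(h)$ be the relative entropy of $\mu^\pi(\cdot|h)$ with respect to $\xi^\pi(\cdot|h)$ over the rest of the epoch. By the chain rule it is a nonnegative supermartingale within the epoch. Pinsker's inequality and the maximal inequality bound the $i$-th probability by $\mathbb E\,\mathrm{KL}(h^i)/(2\eta_i^2)$. The chain rule and $\xi\ge w(\mu)\mu$ give $\sum_i\mathbb E\,\mathrm{KL}(h^i)\le\ln(1/w(\mu))$. □

## 3 Success Conditioning in General Reinforcement Learning

The self-model is the policy mixture of [2], except that its weights return to the prior when an epoch begins.

**Definition 4** (Self-model). *Given a countable policy class $\mathcal P$ with prior $\omega$, the self-model is the policy $\zeta$ with*

$$\zeta(x|h^i)=\sum_{\pi\in\mathcal P}\omega(\pi)\pi(x|h^i).$$

*After actions of probability zero it is defined arbitrarily.*

**Definition 5** (Cond-AIXI). *Choose numbers $\lambda_i\ge0$ and put $\beta_i:=\lambda_i/H_i$. Declare epoch $i$ a success with probability*

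$$u:=\exp\big(\beta_i(R_i-H_i)\big).$$

*Let $S(h):=\mathbb E_\xi^\zeta[u|h]$ and $S(ha):=\mathbb E_\xi^\zeta[u|ha]$. Cond-AIXI is the policy*

$$\pi_C(a|h):=\xi^\zeta(a\mid h,\text{success})=\zeta(a|h)\frac{S(ha)}{S(h)}.$$

**Remark 6** (Cond-AIXI needs only samples). *Draw a continuation from $\xi^\zeta(\cdot|h)$ and accept it with probability $u$. Repeat until one is accepted, and play its first action. This samples exactly from $\pi_C(\cdot|h)$, using at most $e^{\lambda_i}$ rollouts in expectation. For $H_i=i$ and $\lambda_i=\frac14\ln i$, that is $O(t^{5/8})$ one-step predictor calls at time $t$.*

**Remark 7** (Actions are evidence about the agent). *The value $S(ha)$ uses the posterior over policies after $a$. An action is therefore favored when it indicates a policy that will do well later. Nothing in the definition corrects for luck, and $\zeta$ is never retrained on successful trajectories.*

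### 3.1 Choice of class and prior

Let $\zeta[\tau,\pi]$ be the policy that follows $\zeta$ for the first $\tau-1$ steps of the epoch and follows $\pi$ from step $\tau$ on.

**Definition 8** (Restartable self-model). *For $c\in(0,1]$, the self-model is $c$-restartable for $\pi$ if, in every epoch and for all $h^i$ and $x$,*

$$\zeta(x|h^i)\ge\frac c{H_i}\sum_{\tau=1}^{H_i}\zeta[\tau,\pi](x|h^i).\tag{2}$$

We use two examples.

*The Solomonoff self-model.* Fix a universal prefix-free language, in which any computable transformation of programs can be carried out by prepending a fixed string. A program receives the history and the first and last time steps of the current epoch. Let $\mathcal P$ consist of the programs $q$ that always halt with a rational distribution over actions, and let $\omega(q)\propto2^{-|q|}$. These are the *computable* policies.

*The switching self-model.* Given any countable base class with prior $\omega$, draw a policy at the start of the epoch. Before each later step, redraw it with probability $1/H$. This is the fixed-share mixture of Herbster and Warmuth [15].

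**Lemma 9** (Both self-models are restartable). *For every computable $\pi$, the Solomonoff self-model is $c$-restartable for some $c>0$ that does not depend on the epoch lengths. The switching self-model is $(\omega(\pi)/e)$-restartable for every $\pi$ in its base class.*

*Proof.* Given a program $q$, the uniform mixture of the policies $q[\tau,\pi]$ is computable by Bayes' rule. It has a program of length $|q|+k$, where $k$ depends only on $\pi$, and different $q$ give different programs. Summing over $q$ gives (2) with $c=2^{-k}$.

For the switching self-model, consider the event that the last draw occurs at step $\tau$ and yields $\pi$. These events are disjoint for different $\tau$. Each has probability at least $\omega(\pi)H^{-1}(1-1/H)^{H-1}\ge\omega(\pi)/(eH)$, and each is independent of the draws before $\tau$. Given the event, the policy is $\zeta[\tau,\pi]$. □

Neither construction refers to $\xi$ or to $\pi_C$, so no self-reference is involved.

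## 4 Theoretical Results

The results of this section are:

- Theorem 14: almost surely sublinear regret in recoverable environments, for any countable $\mathcal M$ and any positive prior.
- Theorem 17: expected regret $\tilde O(T^{7/8})$ for finite classes with bounded recovery cost.
- Theorem 18: expected regret $O(\sqrt T)$ for the Solomonoff self-model in a known computable environment with bounded recovery cost.
- Proposition 19: counterexamples when an ingredient is removed.

The last three are proved in the appendix.

### 4.1 Luck and skill within one epoch

Fix an epoch with parameters $H$, $\lambda$ and $\beta=\lambda/H$. The first lemma limits how far conditioning can be misled. It holds for every environment model.

**Lemma 10** (Square-root inequality). *Suppose that $\zeta(x|h)\ge\sum_k s_k\pi_k(x|h)$ for all $x$, where the $\pi_k$ are policies and $s_k\ge0$. Then*

$$\big(\mathbb E_\xi^{\pi_C}[u|h]\big)^2\ge\sum_k s_k\big(\mathbb E_\xi^{\pi_k}[u|h]\big)^2.$$

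*Proof.* Define the environment as it appears given success,

$$\tilde\xi(o|h'a):=\xi(o|h'a)\frac{S(h'ao)}{S(h'a)}.$$

It is a proper environment with the same support as $\xi$. The ratios of $S$ telescope along a continuation $x$. Suppressing the condition $h$,

$$\pi_C(x)\tilde\xi(x)=\zeta(x)\xi(x)u(x)/S(h).$$

Multiply by $S(h)\xi(x)u(x)/\tilde\xi(x)$ and sum over the support of $\xi$:

$$S(h)\,\mathbb E_\xi^{\pi_C}[u]=\sum_x\zeta(x)\frac{(\xi(x)u(x))^2}{\tilde\xi(x)}\ge\sum_k s_k\sum_x\pi_k(x)\frac{(\xi(x)u(x))^2}{\tilde\xi(x)}\ge\sum_k s_k\big(\mathbb E_\xi^{\pi_k}[u]\big)^2.$$

The last step is Cauchy–Schwarz, using $\sum_x\pi_k(x)\tilde\xi(x)=1$. The same calculation with the single policy $\zeta$ and weight $1$ gives $\mathbb E_\xi^{\pi_C}[u]\ge S(h)$. Combining the two bounds proves the claim. □

The intermediate bound $\mathbb E_\xi^{\pi_C}[u]\ge S(h)$ is the known policy-improvement property of success conditioning [16, 17].

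The next lemma says that recoverability makes large amounts of luck rare.

**Lemma 11** (Luck is small). *Let $\nu$ have recovery cost at most $\sigma$, an integer in $[1,H]$, and put $\kappa:=\lambda^2\sigma/H$. Let $h$ be possible for $\nu$, and let $X:=\beta(R-J_\nu(h))$. In $\nu$, given $h$ and under any policy:*

*(a) $\mathbb E\,e^{qX}\le e^{q^2\kappa}$ for all $q\ge0$.*

*(b) One step lowers $J_\nu$ by at most $\sigma+1$.*

*(c) Suppose $\kappa\le\frac12$, and put $\delta:=e^{1-1/(4\kappa)}$. Then $\Pr[X>1]\le\delta$, and for all $L\ge0$,*

$$\mathbb E\,e^X\le e^{-L}+3\Pr[X\ge-L]+\delta.$$

*Proof.* Consider two possible continuations of a history by $b$ steps. Their rewards differ by at most $b$ and their optimal values by at most $\sigma$. So their values of $J_\nu$ differ by at most $b+\sigma$. Some successor of each history has at least as large a value of $J_\nu$, so the case $b=1$ gives (b).

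For (a), divide the rest of the epoch into at most $2H/\sigma$ blocks of at most $\sigma$ steps. Given the past, the increment of $J_\nu$ over a block has mean at most $0$ and range at most $2\sigma$. Hoeffding's lemma bounds its moment generating function at $q\beta$ by $\exp(q^2\beta^2\sigma^2/2)$. Multiplying over the blocks gives (a).

For (c), take $q=1/(2\kappa)\ge1$. Then $\mathbb E[e^X;X>1]\le e^{1-q}\,\mathbb E\,e^{qX}\le\delta$. This proves the first claim. The second follows by splitting the expectation at $-L$ and at $1$. □

For the next two lemmas, assume that $\sigma\ge1$ is an integer, $\lambda\ge1$ and $\kappa\le\frac12$. In particular $\sigma\le H$ and $\beta\sigma\le1$.

**Lemma 12** (Optimism). *Let $\nu\in\mathcal M$, let $(\nu,\pi)$ have recovery cost at most $\sigma$, and let $\zeta$ be $c$-restartable for $\pi$. At every history $h$ that $\pi_C$ can generate and that is possible for $\nu$,*

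$$\mathbb E_\xi^{\pi_C}\big[e^{\beta R}\,\big|\,h\big]\ge g\,w(\nu|h)\,e^{\beta J_\nu(h)},\qquad g:=\tfrac18\sqrt{c/\lambda}.$$

*Proof.* Let $d:=\lceil1/\beta\rceil$. If fewer than $d$ steps remain, then $R\ge J_\nu(h)-1/\beta$ on every continuation, and the claim holds.

Otherwise, let $j$ steps of the epoch have elapsed. The actions taken so far have positive $\zeta$-probability, because $\pi_C$ and $\zeta$ have the same support. Dividing (2) by this probability and keeping $d$ terms gives

$$\zeta(x|h)\ge\frac cH\sum_{\tau=j+1}^{j+d}\zeta[\tau,\pi](x|h).$$

The total weight on the right is $cd/H\ge c/\lambda$.

Each of these policies follows $\pi$ after at most $d-1$ further steps. By Definition 2, its expected return in $\nu$ is at least $J_\nu(h)-(d-1)-\sigma\ge J_\nu(h)-2/\beta$. Dominance of $\xi$ and Jensen's inequality give

$$\mathbb E_\xi^{\zeta[\tau,\pi]}\big[e^{\beta R}\,\big|\,h\big]\ge w(\nu|h)\,e^{\beta J_\nu(h)-2}.$$

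Since $u$ is a constant multiple of $e^{\beta R}$, Lemma 10 and $e^{-2}\ge\frac18$ finish the proof. □

Lemma 12 does not require $\xi$ to be accurate off-policy. It uses only that $\xi$ dominates $\nu$.

We now divide the epoch into *trials*, which exist only in the analysis. Fix $L\ge0$. The first trial starts at $h^i$. A trial started at $h$ *fails* at the first $h'$ with

$$J_\mu(h')<J_\mu(h)-(L+1)/\beta,$$

and the next trial then starts at $h'$, even if no steps remain. Exactly one trial in each epoch does not fail. For a given $p>0$, call a trial started at $h$ *promising* if

$$\mu^{\pi_C}\big(R\ge J_\mu(h)-L/\beta\;\big|\;h\big)\ge2p.$$

**Lemma 13** (Counting trials). *Let $\mu$ have recovery cost at most $\sigma$, and let $p\ge\delta$. If the epoch has $K$ trials, of which $K^+$ are promising, then*

$$J_\mu(h^i)-R\le K(L+3)/\beta\qquad\text{and}\qquad\mathbb E_\mu^{\pi_C}[K^+|h^i]\le1/p.$$

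*Proof.* By Lemma 11(b), each trial lowers $J_\mu$ by at most $(L+1)/\beta+\sigma+1\le(L+3)/\beta$. This gives the first bound.

Suppose a trial started at $h$ fails at $h'$, and yet $R\ge J_\mu(h)-L/\beta$. Then $\beta(R-J_\mu(h'))>1$. By Lemma 11(c) applied at $h'$, this has probability at most $\delta\le p$. A promising trial therefore avoids failure with probability at least $p$. Hence

$$p\,\mathbb E K^+\le\sum_k\Pr[\text{trial }k\text{ starts and does not fail}]=1.\qquad\square$$

### 4.2 Self-optimization

**Theorem 14** (Main Theorem: Cond-AIXI has sublinear regret). *Let $\mathcal M$ be countable with any positive prior. Take $H_i=i$ and $\lambda_i\to\infty$ with $\lambda_i\le\frac14\ln i$. Let $\mu\in\mathcal M$, and suppose there is a policy $\pi$ such that $\zeta$ is $c$-restartable for $\pi$ and $(\mu,\pi)$ has recovery cost $\sigma_i=O(i/\lambda_i^3)$. Then*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}T\le0\qquad\mu^{\pi_C}\text{-almost surely.}$$

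*For $\lambda_i=\frac14\ln i$, almost surely $\mathrm{Reg}(T)\le O\big(T\ln\ln T/\sqrt{\ln T}\big)$, with a constant that may depend on the trajectory.*

*Proof.* Fix $w_0\in\{1,\frac12,\frac13,\dots\}$, and let $W$ be the event that $w(\mu|h_{<t})\ge w_0$ for all $t$. By Lemma 3(a), it suffices to prove the claims almost surely on $W$.

With $g_i:=\frac18\sqrt{c/\lambda_i}$, define the trials of epoch $i$ using

$$p_i:=g_iw_0/16,\qquad L_i:=\ln(1/p_i).$$

Apply the preceding lemmas with $\sigma=\lfloor\sigma_i\rfloor+1$. Then $\kappa_i=O(1/\lambda_i)$, so $\delta_i$ decreases exponentially in $\lambda_i$, while $p_i=\Theta(\lambda_i^{-1/2})$. Thus $\lambda_i\ge1$, $\kappa_i\le\frac12$ and $\delta_i\le p_i$ for all large $i$. The earlier epochs add a constant to the regret, and we omit them from the sums below.

*Step 1: few epochs are misjudged.* Call epoch $i$ *misjudged* if $D(h)>\eta_i:=p_ie^{-\lambda_i}$ at some history visited in it. Since $e^{-2\lambda_i}\ge i^{-1/2}$, we have $\eta_i^2\ge i^{-2/3}$ for large $i$. Lemma 3(b), applied to $\pi_C$, gives

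$$\sum_i i^{-2/3}\,\mathbf 1[\text{epoch }i\text{ is misjudged}]<\infty\quad\text{almost surely.}$$

So almost surely $O(n^{2/3})$ of the first $n$ epochs are misjudged.

*Step 2: on $W$, all trials in the other epochs are promising.* Let such a trial start at $h$, and put $X:=\beta_i(R_i-J_\mu(h))$. Lemma 12 gives $\mathbb E_\xi^{\pi_C}[e^X|h]\ge16p_i$. Since $0\le e^X\le e^{\lambda_i}$,

$$\mathbb E_\mu^{\pi_C}[e^X|h]\ge16p_i-e^{\lambda_i}D(h)\ge15p_i.$$

By Lemma 11(c), the left side is at most $2p_i+3\,\mu^{\pi_C}(X\ge-L_i\mid h)$. The trial is therefore promising.

*Step 3: summing the losses.* Let $Y_i:=\min\{1,\,K_i^+(L_i+3)/\lambda_i\}$. By Lemma 13,

$$\mathbb E[Y_i|h^i]\le\varepsilon_i:=\frac{L_i+3}{p_i\lambda_i}=O\Big(\frac{\ln\lambda_i}{\sqrt{\lambda_i}}\Big).$$

Azuma's inequality and the Borel–Cantelli lemma give $\sum_{i\le n}Y_i\le\sum_{i\le n}\varepsilon_i+O(n^{2/3})$ almost surely.

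On $W$, Step 2 and Lemma 13 show that $J_\mu(h^i)-R_i\le iY_i$ unless epoch $i$ is misjudged. In every epoch this difference is at most $i$. For $T$ in epoch $n$, inequality (1) now gives

$$\mathrm{Reg}(T)\le n\sum_{i\le n}\Big(\frac{\sigma_i}i+\varepsilon_i\Big)+O(n^{5/3}).$$

Both claims follow from $T=\Theta(n^2)$ and $\sigma_i/i=O(\lambda_i^{-3})$. □

With the Solomonoff self-model, recoverability is the only assumption on a computable environment.

**Corollary 15** (A universal agent). *Let $\mathcal M$ be the class of all computable environments, with any positive prior. Use the Solomonoff self-model, $H_i=i$ and $\lambda_i=\frac14\ln i$. Then Cond-AIXI has sublinear regret almost surely in every $\mu\in\mathcal M$ with recovery cost $O(i/\ln^3i)$.*

*Proof.* A policy that maximizes the value to the end of the current epoch in $\mu$ is computable. Apply Lemma 9 and Theorem 14 to it. □

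If the schedule may depend on the class, no rate of recovery is needed.

**Corollary 16** (Cond-AIXI is self-optimizing). *Take $H_i=i$. Suppose that every $\nu$ in a countable class $\mathcal M$ has a policy $\pi_\nu$ such that $(\nu,\pi_\nu)$ has recovery cost $o(i)$ and $\zeta$ is restartable for $\pi_\nu$. Then one schedule $(\lambda_i)$ gives sublinear regret almost surely in every member of $\mathcal M$.*

*Proof.* Enumerate $\mathcal M$. Choose $i_1<i_2<\cdots$ so that, for $i\ge i_k$, we have $k\le\frac14\ln i$ and the first $k$ recovery costs are at most $i/k^3$. Set $\lambda_i=k$ for $i_k\le i<i_{k+1}$, and $\lambda_i=0$ before $i_1$. □

### 4.3 Finite-time bounds

The rate in Theorem 14 is slow because $\lambda_i$ is only logarithmic. The proof needs this restriction to control improbable hypotheses that promise large rewards. For a finite class of recoverable environments, $\lambda$ can be polynomial.

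**Theorem 17** (Finite classes). *Let $\mathcal M$ consist of $N$ environments with the uniform prior, and let $\sigma\ge1$ be an integer. Suppose that each $\nu\in\mathcal M$ has a policy $\pi_\nu$ such that $(\nu,\pi_\nu)$ has recovery cost at most $\sigma$ in every epoch and $\zeta$ is $c$-restartable for $\pi_\nu$. Run $n$ epochs of length $H$ with a common $\lambda\ge1$, and put*

$$T:=nH,\qquad p:=\frac{\sqrt{c/\lambda}}{256N},\qquad\ell:=\ln\frac1p.$$

*If $H\ge4\sigma\lambda^2(\ell+1)$, then for every $\mu\in\mathcal M$,*

$$\mathbb E_\mu^{\pi_C}\mathrm{Reg}(T)\le\frac{T\,(2\ell+\ln(NT)+3)}{p\lambda}+\frac{(N-1)H(\ell+\lambda)}p+n\sigma+1.$$

Suppose that $N$, $\sigma$ and $c$ are fixed. Take $\lambda=T^{1/4}$ and the least admissible $H$. This gives expected regret $\tilde O(T^{7/8})$, since rounding $T$ up to a multiple of $H$ costs at most $H$. For $N=1$, a single epoch with $\lambda=\sqrt T/\ln T$ gives $\tilde O(T^{3/4})$.

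The Solomonoff self-model gives a better bound, because it also contains programs that restart just when a trial fails. The next theorem uses one epoch, so the self-model is never reset and the agent conditions on the same event throughout its life.

**Theorem 18** (Square-root regret). *Let $\xi=\mu$ be computable, with recovery cost at most $\sigma$ for every epoch length. Use the Solomonoff self-model, one epoch of length $T$, and $\beta=1/\lceil\sqrt T\rceil$. Then $\mathbb E_\mu^{\pi_C}\mathrm{Reg}(T)\le C\sqrt T$, where $C$ depends only on $\mu$, $\sigma$ and the programming language.*

### 4.4 Removing an ingredient

**Proposition 19** (Counterexamples). *Each of the following occurs in a known environment over one epoch of length $H$.*

*(a) The recovery cost is $0$ and $\zeta$ is uniform at every step, but $\pi_C$ has expected regret at least $H/9$ for every $\lambda$.*

*(b) The recovery cost is $0$ and $\zeta$ gives weight $\frac12$ to an optimal policy, but $\pi_C$ has expected regret at least $(H-1)/6$ for every $\lambda$.*

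*(c) $\zeta$ is $\frac12$-restartable for an optimal policy, but the recovery cost is linear in $H$ and $\pi_C$ has expected regret at least $H/9$ for every $\lambda$.*

*(d) For any $\lambda\ge60$ such that $H/\lambda\ge2$ is an integer, there is an example with recovery cost $0$ in which $\zeta$ is $\frac1{2e}$-restartable for an optimal policy, but the greedy policy $\arg\max_aS(ha)$ has expected regret at least $H/61$.*

Part (a) is the familiar luck problem [5, 8]. Part (b) shows that it is not enough for the self-model to contain an optimal policy. In part (d), take $\lambda$ of order $\sqrt H/\ln H$. Then Theorem 17 gives Cond-AIXI regret $\tilde O(H^{3/4})$, while the Self-AIXI choice rule, applied to the same predictions of success, has linear regret.

## 5 Related work

### 5.1 Universal Artificial Intelligence

AIXI has no guarantee like Corollary 15. Some universal priors make it keep pulling a suboptimal bandit arm [18]. Sublinear regret under recoverability assumptions is achieved by the agent of Ryabko and Hutter [13] and by Thompson sampling [14]. Both use good policies computed for individual hypotheses. Our contribution is that conditional sampling from a predictor suffices.

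Optimism as a source of exploration appears in [19], and exponential utility is used for this purpose in [20]. Lemma 12 uses the same principle without optimizing a policy.

### 5.2 Comparison with other methods in the literature

| Agent | Action choice | Forced random actions | Self-referential class | Guarantee |
|---|---|---|---|---|
| AIXI [1] | Planning | No | No | Bayes-optimal |
| Thompson sampling [14] | Planning | No | No | Sublinear regret if recoverable |
| Self-AIXI [2] | Greedy | No | Yes | Converges to AIXI under a conjectured condition |
| AIQI and $\varepsilon$-greedy Self-AIXI [4] | Greedy | Yes | Yes | Asymptotically $\varepsilon$-optimal |
| Cond-AIXI | Conditional sample | No | No | Sublinear regret if recoverable and $\zeta$ is restartable |

Table 1: General agents and their guarantees. The results of [2, 4] concern discounted values and do not assume recoverability.

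### 5.3 Agents modeling themselves

Wyeth et al. [3] construct classes that contain Self-AIXI. Meulemans et al. [21] study self-predictive agents embedded in their environments. Their self-models are designed to predict the agent correctly in the limit. Our analysis never requires $\zeta$ to predict $\pi_C$ accurately.

### 5.4 Conditioning on success in traditional RL

The exponential success probability is standard in control as inference [5], and priors over whole policies appear in [22]. Existing guarantees for return conditioning assume nearly deterministic dynamics [10]. The bias toward luck is usually addressed by changing the inference problem [5, 12] or the conditioning variable [8].

Another line of work *iterates* success conditioning and proves convergence to an optimal policy [11, 16, 23, 24]. Russo [17] characterizes a single step as a $\chi^2$ trust-region update. He also notes that a fixed $\chi^2$ budget can raise the probability of a rare action to about its square root. Lemma 10 is instead a lower bound on realized success over a whole stochastic interaction.

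To our knowledge, no earlier result gives sublinear regret in general stochastic environments for a single, uncorrected conditioning of a predictor.

## 6 Discussion, Future Work and Limitations

**Sequence models.** Cond-AIXI uses its predictors only as samplers. The theory suggests a concrete property to seek in a behavior model: after any stretch of poor play, lasting good play should remain plausible. Proposition 19(b) shows what can go wrong when a model treats competence as fixed from the first action.

**Safety implications.** Cond-AIXI is optimistic and may test dangerous hypotheses. The guarantee gives no protection against irreversible mistakes.

**Limitations.** The results concern total reward, and they do not establish the discounted convergence claim for the original Self-AIXI. The general rate is slow, and its constants can be exponential in the description lengths of $\mu$ and $\pi$. The universal mixtures are incomputable, so Remark 6 counts predictor calls and not running time. The polynomial bounds assume a known lifetime, and we do not claim that their exponents are optimal.

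**Future work.** We do not know whether Theorem 14 holds for a Solomonoff self-model that is never reset. It is also open whether some other success event gives a polynomial rate for arbitrary countable classes.

## 7 Conclusion

We showed that a Bayesian predictor of percepts and actions, conditioned once on success, attains the optimal long-run reward in recoverable environments. The self-model must allow a good policy to begin at any time, and a Solomonoff self-model does so in every computable environment. Under these conditions, conditional sampling does the work of both planning and exploration.

## A Proofs

### Proof of Theorem 17

The condition on $H$ gives $\kappa\le\frac12$ and $\delta\le p$. The constant of Lemma 12 is $g=32Np$. Define trials using this $p$ and $L:=2\ell+\ln(NT)$.

Let $Z_\nu(h):=\nu(h)/\mu(h)=w(\nu|h)/w(\mu|h)$. Under $\mu^{\pi_C}$ this is a nonnegative supermartingale that starts at $1$. Let $G$ be the event that $Z_\nu\le NT$ at all times and for all $\nu$. By the maximal inequality, $\Pr[G]\ge1-1/T$.

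Define the affinity over the rest of the epoch by

$$A_\nu(h):=\sum_x\sqrt{\nu^{\pi_C}(x|h)\,\mu^{\pi_C}(x|h)}.$$

Say that $h$ *tests* $\nu$ if $Z_\nu(h)\ge e^{-\ell-\lambda}$ and $A_\nu(h)\le1-p$.

*Step 1: on $G$, the start of every unpromising trial tests some $\nu\ne\mu$.* Let $h$ be such a start. For each $\nu$ with $w(\nu|h)>0$, put

$$m_\nu:=w(\nu|h)e^{\beta J_\nu(h)},\qquad y_\nu:=\mathbb E_\nu^{\pi_C}\big[e^{\beta(R-J_\nu(h))}\,\big|\,h\big],$$

and let $m:=\max_\nu m_\nu$. Lemma 12, applied to a maximizer, gives $\sum_\nu m_\nu y_\nu\ge gm$. Hence some $\nu$ has $m_\nu y_\nu\ge32pm$.

Since $m_\nu\le m$, we get $y_\nu\ge32p$. Since $y_\nu\le e^\kappa\le2$ by Lemma 11(a), we also get $m_\nu\ge pm_\mu$. Equivalently,

$$\beta\big(J_\mu(h)-J_\nu(h)\big)\le\ell+\ln Z_\nu(h).\tag{3}$$

The left side is at least $-\lambda$, so $Z_\nu(h)\ge e^{-\ell-\lambda}$.

Lemma 11(c), applied in $\nu$ with threshold $\ell$, gives $\nu^{\pi_C}(R\ge J_\nu(h)-\ell/\beta\mid h)\ge10p$. By (3) and $Z_\nu(h)\le NT$, this event is contained in

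$$E:=\{R\ge J_\mu(h)-L/\beta\}.$$

The trial is unpromising, so $\mu^{\pi_C}(E|h)<2p$. Thus $\nu\ne\mu$. Coarsening to the event $E$ cannot increase Hellinger distance, so

$$A_\nu(h)\le1-\tfrac12\big(\sqrt{8p}-\sqrt{2p}\big)^2=1-p.$$

*Step 2: each $\nu$ is tested in few epochs.* Let $B_\nu$ be the number of epochs containing a history that tests $\nu$. Let $\tau_b$ be the first such history in the $b$-th such epoch.

The process $\sqrt{Z_\nu}$ is a supermartingale. Given $\tau_b$, its expected value at the end of that epoch is $A_\nu(\tau_b)\sqrt{Z_\nu(\tau_b)}\le(1-p)\sqrt{Z_\nu(\tau_b)}$. Optional stopping and induction give

$$\mathbb E\big[\sqrt{Z_\nu(\tau_{b+1})};\,B_\nu>b\big]\le(1-p)^b.$$

Since $Z_\nu(\tau_{b+1})\ge e^{-\ell-\lambda}$, it follows that $\Pr[B_\nu>b]\le e^{(\ell+\lambda)/2}(1-p)^b$. Summing over $b$ and using $\ell\ge4$,

$$\mathbb EB_\nu\le\Big\lceil\frac{\ell+\lambda}{2p}\Big\rceil+\frac1p\le\frac{\ell+\lambda}p.$$

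*Step 3: summing the losses.* By Lemma 13, the epochs whose trials are all promising contribute at most $n(L+3)/(p\beta)=T(L+3)/(p\lambda)$ to the expectation of $\sum_i(J_\mu(h^i)-R_i)$. On $G$, there are at most $\sum_{\nu\ne\mu}B_\nu$ other epochs, and each contributes at most $H$. The complement of $G$ contributes at most $1$ in expectation. Inequality (1) completes the proof. □

### Proof of Theorem 18

We may assume that $\sigma$ is a positive integer and that $T\ge\sigma$. Put $d:=\lceil\sqrt T\rceil=1/\beta$, so that $\kappa=\sigma T/d^2\le\sigma$. All constants below are independent of $T$.

Define trials as before, except that the $k$-th trial fails when $J_\mu$ falls more than $kd$ below its starting value. Since $\mu$ is computable, $J_\mu$ is a computable rational function. So the trial starts and an optimal policy $\pi^*$ are computable.

For each program $q$, consider the program that follows $q$ until the $k$-th trial starts and follows $\pi^*$ from then on. With a suitable prefix code for $k$, its length is at most $|q|+\frac54\log_2k+O(1)$. Sum over $q$ and divide by the $\zeta$-probability of the past actions. At every start $h$ of a $k$-th trial, this gives

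$$\zeta(x|h)\ge c\,k^{-5/4}\pi^*(x|h)$$

for a constant $c>0$.

Let $X:=\beta(R-J_\mu(h))$. Under $\pi^*$ its mean is $0$. Jensen's inequality and Lemma 10 therefore give

$$\mathbb E_\mu^{\pi_C}[e^X|h]\ge\sqrt c\,k^{-5/8}.$$

By Lemma 11(a), applied at the time of failure, the continuations on which the trial fails contribute at most $e^{\sigma-k}$ to this expectation. For $k$ at least some constant $k_0$, that is at most half of the lower bound.

Let $F$ be the event that the trial does not fail. For $k\ge k_0$, Hölder's inequality and Lemma 11(a) give

$$\tfrac12\sqrt c\,k^{-5/8}\le\mathbb E[e^X;F\mid h]\le\big(\mathbb E[e^{4X}|h]\big)^{1/4}\Pr[F|h]^{3/4}\le e^{4\sigma}\Pr[F|h]^{3/4}.$$

Thus $\Pr[F|h]\ge c'k^{-5/6}$ for a constant $c'>0$. The number $K$ of trials satisfies

$$\Pr[K>k]\le\exp\Big(-c'\sum_{j=k_0}^kj^{-5/6}\Big),$$

so $\mathbb EK^2$ is bounded independently of $T$. Finally, Lemma 11(b) gives

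$$\mathrm{Reg}(T)\le\sum_{k\le K}(kd+\sigma+1)\le K^2(d+\sigma+1).\qquad\square$$

### Proof of Proposition 19

**(a)** Take a bandit in which one arm pays $\frac12$, and the other pays $1$ with probability $\frac14$ and $0$ otherwise. Under the uniform self-model the steps are independent. So $\pi_C$ weights the two arms in proportion to $e^{\beta/2}$ and $\frac34+\frac14e^\beta$. The second weight is at least $\frac{\sqrt3}2e^{\beta/2}$, so the worse arm has probability at least $\frac49$. Each pull of it loses $\frac14$ in expectation.

**(b)** The actions are $0$ and $1$. The first step pays nothing and reveals a fair bit. After that, the reward equals the action. Let $\zeta$ mix two policies equally. One always plays $1$. The other first plays $0$ and then repeats the revealed bit.

At the first step $S(0)\ge\frac12S(1)$, so $\pi_C$ plays $0$ with probability at least $\frac13$. It must then follow the second policy, which loses $H-1$ with probability $\frac12$.

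**(c)** The first action chooses between the two arms of (a), and the resulting reward is repeated throughout the epoch. Let $\zeta$ choose the first action uniformly and then follow a fixed optimal policy $\pi^*$. We have $\zeta[1,\pi^*]\le2\zeta$, and $\zeta[\tau,\pi^*]=\zeta$ for $\tau>1$. So $\zeta$ is $\frac12$-restartable. The calculation in (a), with $\lambda$ in place of $\beta$, gives the bound.

**(d)** Put $d:=H/\lambda=1/\beta$. The reward equals the action $a\in\{0,1\}$. Each percept independently contains a signal with probability $60/H$. The optimal policy $\pi^*$ always plays $1$, and the recovery cost is $0$.

Define a policy $\rho$ as follows. Until it has seen a signal or played a $1$, it plays $1$ with probability $1/d$. If a signal comes first, it plays $1$ from then on. If a $1$ comes first, it plays $0$ from then on.

Let $\zeta$ follow $\rho$, but switch permanently to $\pi^*$ with probability $1/H$ before each step. Under $\zeta$, each switching time in $\{1,\dots,H\}$ has probability at least $1/(eH)$. Under $H^{-1}\sum_\tau\zeta[\tau,\pi^*]$, a switch always occurs and each time has probability at most $2/H$. So $\zeta$ is $\frac1{2e}$-restartable.

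Consider a history $h$ with only zeros, no signal, and $n\ge H/2$ steps remaining. Up to a factor independent of $a$, the value $S(ha)$ equals

$$U_a:=\mathbb E_\mu^\zeta\big[e^{-\beta Z}\,\big|\,ha\big],$$

where $Z$ counts the zeros from the current step on.

After the action $1$, the posterior probability of a switch is at most $d/H=1/\lambda$. If there was no switch, $\zeta$ plays zeros until one occurs. Hence

$$U_1\le\frac1\lambda+\frac1H\sum_{j\ge0}e^{-\beta j}+e^{-\beta(n-1)}\le\frac1\lambda+\frac{1+d}H+e^{1-\lambda/2}\le\frac4\lambda.$$

After the action $0$, a signal appears among the next $d$ percepts with probability at least $1-e^{-60/\lambda}\ge30/\lambda$. Independently, the next $d-1$ random choices of $\rho$ all call for $0$ with probability at least $1/e$. If both happen then $Z\le d$. Therefore

$$U_0\ge\frac{30}{e^2\lambda}>\frac4\lambda.$$

The greedy policy thus plays $0$ until the first signal or the middle of the epoch. Its expected regret is at least

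$$\sum_{j=0}^{\lfloor H/2\rfloor}\Big(1-\frac{60}H\Big)^j\ge\frac{(1-e^{-30})H}{60}\ge\frac H{61}.\qquad\square$$
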